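\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\BOX}{\hfill\rule{2.2mm}{2.2mm}\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\MS}{\mathrm{MS}}

\begin{document}

\title{A complexity dichotomy for M-stationarity in penalized quadratic disjunctive programs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.} We classify disjunctive sets, that is, finite unions of convex polyhedra, by the difficulty of computing Mordukhovich (M-) stationary points. The problem considered is the quadratic penalty problem of a disjunctive program with a possibly nonconvex quadratic objective, bounded variables and affine constraint mappings. We call a disjunctive set $\Gamma$ continuable if the resolvent of its limiting normal cone mapping has a continuous set-valued selection. This property can be read off a finite graph. We prove that it is necessary and sufficient for a saddle point theorem for M-stationarity. For every fixed rational $\Gamma$ and every fixed positive number of disjunctive constraints, we then show that computing an exact M-stationary point of the penalty problem is CLS-complete if $\Gamma$ is continuable and PLS-complete otherwise. The hardness proof displaces the graph of the normal cone mapping by a Hamiltonian flow. An ortho-disjunctive set is continuable if and only if it contains a nonempty convex polyhedron whose normals are all limiting normals of $\Gamma$. For such sets the dichotomy also holds when the number of constraints is part of the input.

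\medskip
\noindent{\bf Key Words.} Disjunctive program, M-stationarity, limiting normal cone, saddle point theorem, PLS, CLS.

\medskip
\noindent{\bf 2020 Mathematics Subject Classification.} 49J52, 68Q17, 90C33, 90C60.

\section{Introduction}

Our subject is the mathematical program with disjunctive constraints
\begin{equation}\label{mpdc}
\min f(x)\quad\mbox{s.t.}\quad x\in X,\quad \Phi_i(x)\in\Gamma,\ i=1,\dots,l.
\end{equation}
Here $X\subseteq\R^d$ is a box and $\Gamma=\bigcup_{r=1}^R C_r\subseteq\R^p$ is a disjunctive set, meaning that each $C_r$ is a nonempty convex polyhedron. The choices
\[
\Omega_E:=(\R_+\times\{0\})\cup(\{0\}\times\R_+),\qquad
\Omega_V:=(\R_-\times\R_+)\cup(\R\times\{0\}),
\]
\[
\Omega_S:=(\R\times\{0\})\cup(\{0\}\times\R)
\]
give programs with equilibrium constraints (MPEC), vanishing constraints (MPVC) and switching constraints (MPSC). These three sets are ortho-disjunctive \cite{bch}: every $C_r$ is a product of closed intervals.

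The standard first order condition for (\ref{mpdc}) is M-stationarity \cite{bg,fko,g14}, which is stated with the limiting normal cone $\N_\Gamma$. Xu and Ye \cite[Theorem 3.1]{xy} showed that it holds at local minimizers under a disjunctive version of the relaxed constant positive linear dependence condition (RCPLD) of \cite{ahss}. Their proof takes M-stationary points of penalized problems and uses RCPLD to pass to the limit. After scaling, and without the localization terms, such a penalized problem reads
\begin{equation}\label{P}
\min\ q(x)+\frac12\sum_{i=1}^l\|\Phi_i(x)-y_i\|^2\quad\mbox{s.t.}\quad x\in X,\quad y_i\in\Gamma,\ i=1,\dots,l.
\end{equation}
Constraint qualifications govern the passage to the limit. We study the step before it, which is to find an M-stationary point of (\ref{P}).

A recurring theme of \cite{xy} is the comparison of a disjunctive system with the subsystems obtained by replacing $\Gamma$ with convex pieces. For MPSC every normal to a piece is a limiting normal to $\Gamma$. This is why RCPLD and its piecewise version agree for MPSC \cite[Section 5.3]{xy}, and more generally for unions of subspaces \cite{xiy}. In that case a Karush--Kuhn--Tucker (KKT) point of one subproblem is already M-stationary. It is natural to ask for which sets $\Gamma$ M-stationarity can be reduced to ordinary KKT conditions, by decomposition or by any other means.

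Complexity theory makes the question precise. Fearnley et al.\ \cite{fghs1,fghs2} proved that computing a KKT point of a quadratic function on a box is complete for the class $\mathrm{CLS}=\mathrm{PLS}\cap\mathrm{PPAD}$. Membership in PLS expresses that a solution exists by a descent argument, and membership in PPAD that it exists by a fixed point argument. The class PLS is believed to be strictly larger than CLS. Kontogiannis et al.\ \cite{kpp} proved PLS-completeness for approximate second order stationary points of smooth problems, and Tian and So \cite{ts} studied the different task of testing stationarity of a given point. On the analytic side, several MPEC relaxation schemes lose M-stationarity when their subproblems are solved inexactly \cite{ks}, and M-stationarity can miss saddle points at which the topology of the lower level sets changes \cite{jrs,s24}. The latter phenomenon does not decide our question, since it also occurs for MPSC \cite{s20}.

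The answer is given by the resolvent
\begin{equation}\label{S}
S(u):=\{y\in\Gamma:\ u-y\in\N_\Gamma(y)\},\qquad u\in\R^p .
\end{equation}
To see what matters, let $u=(1,t)$ and decrease $t$. For $\Omega_S$ the point $(0,t)$ stays in $S(u)$ for all $t$. For $\Omega_E$ it stays in $S(u)$ until $t=0$ and then disappears, with no nearby point to replace it. We call $\Gamma$ {\em continuable} if some nonempty part of $S(u)$ depends continuously on $u$ in the whole space.

Our contributions are the following.
\begin{itemize}
\item For an arbitrary disjunctive set, continuability is equivalent to a condition on a finite graph, and also to the validity of a saddle point theorem for M-stationarity (Theorem \ref{saddle}).
\item Let $\Gamma$ be rational, $q$ quadratic and the $\Phi_i$ affine. For each fixed $l\ge1$, computing an exact M-stationary point of (\ref{P}) is CLS-complete if $\Gamma$ is continuable and PLS-complete otherwise (Theorem \ref{main}). There is no restriction on the dimension of $\Gamma$ or on the number and position of its pieces.
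\item An ortho-disjunctive set is continuable exactly when one convex subset supplies M-stationary points as in the case of MPSC. For such sets the dichotomy also holds when $l$ is part of the input (Theorem \ref{ortho}). For general sets this simpler criterion fails already in the plane (Example \ref{majority}).
\end{itemize}
The hardness results use nonconvex $q$. Any M-stationary point of (\ref{P}) is accepted as an answer; it need not be feasible for (\ref{mpdc}) or improve on a given point.

Section 2 describes the resolvent and collects the tools from complexity theory. Section 3 proves the saddle point theorem and Section 4 the dichotomy. Ortho-disjunctive sets are treated in Section 5, and Section 6 concludes.

As for notation, $\|\cdot\|$ is the Euclidean norm and $t^+:=\max\{t,0\}$. We write $\overline A$ for the closure of $A$, $d_A$ for the distance to $A$, and $P_C$ for the projection onto a closed convex set $C$. A {\em box} is a product of compact intervals of positive length. The set $\Gamma$ is {\em rational} if every $C_r$ is described by linear inequalities with rational coefficients. The {\em size} of rational data is the length of their binary encoding.

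\section{Preliminaries}

We refer to \cite{rw} for the regular normal cone $\widehat\N_\Gamma$, the limiting normal cone $\N_\Gamma$ and the semicontinuity of set-valued mappings. By \cite[Lemma 2.2]{m20},
\begin{equation}\label{cones}
\widehat\N_\Gamma(y)=\bigcap_{r:\,y\in C_r}\N_{C_r}(y),\qquad
\N_\Gamma(y)\subseteq\bigcup_{r:\,y\in C_r}\N_{C_r}(y).
\end{equation}
Thus $S(u)\subseteq\{P_{C_1}(u),\dots,P_{C_R}(u)\}$. Moreover $S(u)$ contains every point of $\Gamma$ nearest to $u$.

\begin{defn}[M-stationarity]
A point $z$ of a closed set $Z$ is M-stationary for a $C^1$ function $F$ on $Z$ if $0\in\nabla F(z)+\N_Z(z)$. When $Z$ is a box we call it a KKT point. For (\ref{P}), with $\Phi:=(\Phi_1,\dots,\Phi_l)$, the condition is
\[
0\in\nabla q(x)+\nabla\Phi(x)^T(\Phi(x)-y)+\N_X(x),\qquad y_i\in S(\Phi_i(x)),\ i=1,\dots,l.
\]
\end{defn}

A finite family of hyperplanes partitions $\R^p$ into relatively open convex sets, called cells. Take a family containing the hyperplanes that define the $C_r$, and let $\Sigma$ be the set of its cells that lie in $\Gamma$. By (\ref{cones}), $\widehat\N_\Gamma$ has a constant value $K_\sigma$ on each $\sigma\in\Sigma$. It is a convex polyhedral cone orthogonal to $\sigma-\sigma$. Taking closures gives (compare \cite{acp})
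\begin{equation}\label{graph}
\operatorname{gph}\N_\Gamma=\bigcup_{\sigma\in\Sigma}\overline\sigma\times K_\sigma .
\end{equation}
Let $P_\sigma$ be the projection onto the affine hull of $\sigma$ and put $D_\sigma:=\overline\sigma+K_\sigma$. Then
\begin{equation}\label{Sformula}
S(u)=\{P_\sigma(u):\ \sigma\in\Sigma,\ u\in D_\sigma\}.
\end{equation}
In particular $S$ is locally bounded and has a closed graph.

Now fix a second finite family $\mathcal A$ of hyperplanes such that every polyhedron $D_\sigma$ and every affine set $\{u:P_\sigma(u)=P_{\sigma'}(u)\}$ is a union of cells of $\mathcal A$. Both families are taken rational when $\Gamma$ is rational. The cells of $\mathcal A$ of dimension $p$ are called {\em chambers} and those of dimension $p-1$ are called {\em walls}. Each wall separates two chambers.

\begin{defn}[Branches]
A branch is a pair $(\Delta,P)$ in which $\Delta$ is a chamber and $P=P_\sigma$ for some $\sigma$ with $\Delta\subseteq D_\sigma$. If the wall $W$ separates $\Delta$ from $\Delta'$, a branch $(\Delta',P')$ with $P'=P$ on $W$ is a continuation of $(\Delta,P)$ across $W$.
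\end{defn}

Two of the maps $P_\sigma$ that agree at one point of a cell of $\mathcal A$ agree on the whole cell. Hence for $u$ in a chamber, the branches over that chamber have distinct values, and these values make up $S(u)$. If $\Delta\subseteq D_\sigma$, then $P_\sigma(\Delta)$ is a subset of $\overline\sigma$ that is open in the affine hull of $\sigma$, so it lies in $\sigma$. Therefore every branch satisfies
\begin{equation}\label{regular}
u-P(u)\in\widehat\N_\Gamma(P(u))\qquad\forall u\in\Delta .
\end{equation}

The next lemma says that a branch may end at a wall but cannot fork there.

\begin{lemma}\label{unique}
Two distinct branches over a chamber do not agree on a wall of that chamber. Consequently a branch has at most one continuation across each wall.
\end{lemma}
{\bf Proof.} Suppose that $(\Delta,P)\ne(\Delta,P')$ agree on a wall $W$ of $\Delta$. Let $\bar u\in W$ and let $e$ be the unit normal of $W$ pointing into $\Delta$. The linear parts $\Pi,\Pi'$ of $P,P'$ are orthogonal projections. They are different and agree on $e^\perp$. By symmetry $\Pi-\Pi'=\lambda ee^T$ with $\lambda\ne0$. Taking traces shows that $\lambda$ is an integer, while $\lambda=\|\Pi e\|^2-\|\Pi'e\|^2\in[-1,1]$. After exchanging $P$ and $P'$ if necessary, we have $\lambda=1$, $\Pi e=e$ and $\Pi'e=0$.

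Put $y:=P(\bar u)=P'(\bar u)$ and $u_t:=\bar u+te$, which lies in $\Delta$ for small $t>0$. Since $y+te=P(u_t)\in\Gamma$, the vector $e$ is tangent to $\Gamma$ at $y$. Since $P'(u_t)=y$, (\ref{regular}) gives $\langle u_t-y,e\rangle\le0$. But $\bar u-y$ is orthogonal to the range of $\Pi$, so $\langle u_t-y,e\rangle=t>0$, a contradiction. \BOX

\begin{defn}[Classes]
Join each branch to its continuations. The connected components of the resulting finite graph are called classes. A class is closed if each of its branches has a continuation across every wall of its chamber.
\end{defn}

In a closed class, continuation is a bijection between the branches over adjacent chambers. The class therefore has the same number $k\ge1$ of branches over every chamber. We call $k$ its {\em degree}.

Let $\mathcal Q$ be the set of functions of the form $q_0+\sum_j c_j(\ell_j^+)^2$, where the sum is finite, $q_0$ is a polynomial of degree at most two, the $\ell_j$ are affine, and all coefficients are rational. These functions are $C^1$. They can be simulated by quadratic programs, and they approximate smooth functions. The argument for part (ii) below follows Barron \cite{barron}.

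\begin{lemma}\label{Q}
\begin{itemize}
\item[{\rm(i)}] Given $f\in\mathcal Q$ and a rational box $X$, one can compute in polynomial time a rational quadratic function $\tilde f(x,t)$ and a rational box $T$ such that $\nabla_x\tilde f(x,t)=\nabla f(x)$ whenever $x\in X$ and $0\in\nabla_t\tilde f(x,t)+\N_T(t)$.
\item[{\rm(ii)}] Let $H$ be a $C^\infty$ function with compact support. There is a constant $c$ such that for every $\nu\ge1$ some $\tilde H\in\mathcal Q$ satisfies $\|\nabla\tilde H(z)\|\le c$ for all $z$, and $\|\nabla\tilde H(z)-\nabla H(z)\|\le1/\nu$ for $\|z\|\le\nu$.
\end{itemize}
\end{lemma}
{\bf Proof.} (i) Since $(\ell^+)^2=\ell^2-((-\ell)^+)^2$, we may assume that all $c_j$ are negative. Replace $c_j(\ell_j^+)^2$ by $|c_j|(t_j^2-2t_j\ell_j)$, where $0\le t_j\le1+\max_X|\ell_j|$. Stationarity in $t_j$ means $t_j=\ell_j(x)^+$, and the claim follows.

(ii) By Fourier inversion, $H(z)=\int[a(\omega)\cos\langle\omega,z\rangle+b(\omega)\sin\langle\omega,z\rangle]\,d\omega$ with $a,b$ continuous and rapidly decreasing. Put $c:=1+\int\|\omega\|(|a|+|b|)\,d\omega$. A fine Riemann sum over a large cube gives finitely many rational $\omega_j,a_j,b_j$ with $\sum_j\|\omega_j\|(|a_j|+|b_j|)\le c$, such that the gradient of $\sum_j[a_j\cos\langle\omega_j,z\rangle+b_j\sin\langle\omega_j,z\rangle]$ is within $1/(2\nu)$ of $\nabla H$ for $\|z\|\le\nu$. On a long interval, approximate the derivatives of cosine and sine uniformly by continuous piecewise linear functions from $\R$ to $[-1,1]$ with finitely many pieces and rational data. Their primitives vanishing at $0$ belong to $\mathcal Q$. Substituting these primitives for cosine and sine gives $\tilde H$. \BOX

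We finally recall the complexity classes; see \cite{fghs1,ghj} for details. A search problem is in PLS if it reduces in polynomial time to the following task: given circuits for a potential $\varphi$ and a neighbor map $n$ on binary strings of a given length, find $a$ with $\varphi(n(a))\ge\varphi(a)$. For the next two classes one is given a directed graph with in- and out-degrees at most one, through circuits for successors and predecessors, together with a source. PPADS corresponds to finding a sink. PPAD corresponds to finding a sink or another source. We use the following results.
\begin{itemize}
\item[(C1)] $\mathrm{CLS}=\mathrm{PLS}\cap\mathrm{PPAD}$ \cite{fghs1}. Computing an exact KKT point of a rational quadratic function on $[0,1]^d$ is CLS-complete \cite{fghs2}.
\item[(C2)] If a constant number of sources is given, finding a sink or a further source is in PPAD \cite[Section 8]{gh}.
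\item[(C3)] Local Max-Cut is PLS-complete \cite{sy}. Here one is given nonnegative integers $c_{ij}=c_{ji}$ with $c_{ii}=0$ and seeks $a\in\{-1,1\}^m$ such that $a_i\sum_jc_{ij}a_j\le0$ for all $i$.
\end{itemize}
Relative to a suitable oracle, PLS is not contained in PPADS, and hence not in PPAD \cite{ghj}.

\section{Continuable sets and the saddle point theorem}

In this section $\Gamma$ is an arbitrary disjunctive set.

\begin{defn}[Continuable set, exact piece]
The set $\Gamma$ is continuable if there is an inner and outer semicontinuous mapping $S':\R^p\rightrightarrows\R^p$ with $\emptyset\ne S'(u)\subseteq S(u)$ for all $u$. A nonempty convex polyhedron $C\subseteq\Gamma$ is an exact piece if $\N_C(y)\subseteq\N_\Gamma(y)$ for all $y\in C$.
\end{defn}

Neither notion depends on the decomposition of $\Gamma$. Clearly $C$ is an exact piece if and only if $P_C(u)\in S(u)$ for all $u$. So a set with an exact piece is continuable.

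\begin{defn}[Saddle problem]
A saddle problem asks for an M-stationary point of
\begin{equation}\label{F}
F(w,u,y):=Q(w)+G(w,u)+\frac12\|u-y\|^2\qquad\mbox{on }\ \R^n\times B\times\Gamma ,
\end{equation}
where $Q$ is a nondegenerate quadratic form, $B\subseteq\R^p$ is a box, and $G$ is a $C^1$ function such that $\nabla_wG$ is bounded on $\R^n\times B$.
\end{defn}

If $Q$ is positive definite, a global minimizer solves the problem. If $\Gamma$ is convex, Brouwer's theorem gives a solution for any $Q$. We are going to construct a saddle problem without a solution whenever no class is closed. The construction works with the closed set
\[
\mathcal S:=\{(u,u-y):\ y\in S(u)\}\subseteq\R^p\times\R^p ,
\]
which is the graph of $\N_\Gamma$ in other linear coordinates. Let $\mathcal H$ be the group of finite compositions of time-one maps of Hamiltonian systems
\begin{equation}\label{ham}
\dot u=\nabla_\xi H(u,\xi),\qquad\dot\xi=-\nabla_uH(u,\xi),
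\end{equation}
where $H$ is $C^\infty$ with compact support.

\begin{lemma}\label{displace}
Suppose that no class is closed. Let $u^0$ be a point of a chamber and $L:=\{u^0\}\times\R^p$. Then some $\theta\in\mathcal H$ satisfies $\theta(L)\cap\mathcal S=\emptyset$.
\end{lemma}
{\bf Proof.} The idea is to retract $\mathcal S$ along itself, starting from the walls where branches end.

Step 1: Local structure. Let $\mathcal M\subseteq\mathcal S$ consist of the points $(u,u-P(u))$, where $(\Delta,P)$ is a branch and $u$ lies in $\Delta$ or in a wall of $\Delta$. Consider such a point $a=(\bar u,\bar u-P(\bar u))$. Call it a {\em boundary point} if $\bar u$ lies in a wall across which $(\Delta,P)$ has no continuation, and an {\em inner point} otherwise.

If $\bar u$ lies in a wall with a continuation $(\Delta',P')$, let $g(u)$ be $u-P(u)$ and $u-P'(u)$ on the respective sides of the hyperplane containing the wall. In the other cases let $g(u):=u-P(u)$. Thus $g:\R^p\to\R^p$ is Lipschitz and has a symmetric Jacobian almost everywhere. We claim that there are an open ball $U$ centered at $\bar u$ and an $\varepsilon>0$ such that
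\begin{equation}\label{tube}
\{(u,\xi)\in\mathcal S:\ u\in U,\ \|\xi-g(u)\|<\varepsilon\}=\{(u,g(u)):u\in U_0\}\subseteq\mathcal M ,
\end{equation}
where $U_0=U$ for an inner point and $U_0=U\cap\overline\Delta$ for a boundary point.

By (\ref{Sformula}), only those $\sigma$ with $P_\sigma(\bar u)=P(\bar u)$ contribute to $\mathcal S$ near $a$. If $\bar u\in\Delta$, they satisfy $P_\sigma=P$. Suppose that $\bar u$ lies in the wall $W$ between $\Delta$ and $\Delta'$, and take $U\subseteq\Delta\cup W\cup\Delta'$. Then $P_\sigma=P$ on $W$. If $D_\sigma$ meets $\Delta$, then $(\Delta,P_\sigma)$ is a branch, and $P_\sigma=P$ by Lemma \ref{unique}. If $D_\sigma$ meets $\Delta'$, then $(\Delta',P_\sigma)$ is the unique continuation of $(\Delta,P)$. This proves (\ref{tube}).

Step 2: Moves. Call a homeomorphism $\psi$ of $\R^{2p}$ a {\em move} if
\begin{itemize}
\item $\psi(\mathcal M)\subseteq\mathcal M$ and $\psi$ fixes every point of $\mathcal S\setminus\mathcal M$;
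\item $\psi$ is a uniform limit of maps in $\mathcal H$ that equal the identity outside one common compact set.
\end{itemize}
Moves are uniformly continuous, so a composition of moves is a move.

Let $U,U_0,g,\varepsilon$ be as in (\ref{tube}). Let $V$ be a smooth vector field with compact support in $U$ whose time-one map $h$ satisfies $h(U_0)\subseteq U_0$. We construct a move $\psi$ with
\begin{equation}\label{slide}
\psi(u,g(u))=(h(u),g(h(u)))\qquad\forall u\in U .
\end{equation}
Take a smooth function $\chi$ that equals $1$ near $0$ and vanishes for $\|\xi\|\ge\varepsilon/2$. The time-one map $\psi_0$ of $H_0(u,\xi):=\langle V(u),\xi\rangle\chi(\xi)$ sends $(u,0)$ to $(h(u),0)$. Put $T_g(u,\xi):=(u,\xi+g(u))$ and $\psi:=T_g\circ\psi_0\circ T_g^{-1}$. Then (\ref{slide}) holds, and $\psi$ is the identity outside the tube in (\ref{tube}). This gives the first property of a move.

For the second property, let $g_\nu$ be mollifications of $g$. They converge uniformly to $g$ and have symmetric Jacobians, so the maps $T_{g_\nu}$ are symplectic. Hence $T_{g_\nu}\circ\psi_0\circ T_{g_\nu}^{-1}$ is the time-one map of $H_0\circ T_{g_\nu}^{-1}$. These maps are supported in a common compact set and converge uniformly to $\psi$.

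Step 3: Removing one point. Call $a\in\mathcal M$ {\em removable} if $a\notin\psi(\mathcal S)$ for some move $\psi$. We show that every point of $\mathcal M$ is removable.

At a boundary point take $V=\beta e$, where $e$ is the normal of the wall pointing into $\Delta$, $\beta\ge0$ and $\beta(\bar u)>0$. Then $h(U_0)\subseteq U_0$, and $h^{-1}(u)\notin U_0$ for all $u$ near $\bar u$. By (\ref{tube}) and (\ref{slide}), all points of $\mathcal M$ near a boundary point are removable.

At an inner point, any point of $U$ can be sent to any other by some $h$. If $\psi$ removes $a'$ and a move $\psi'$ sends $a'$ to $a''$, then $\psi'\circ\psi$ removes $a''$. So near an inner point either all points of $\mathcal M$ are removable or none is.

The removable points thus form an open and closed subset of $\mathcal M$ containing all boundary points. The part of $\mathcal M$ arising from one class is connected. It contains a boundary point because the class is not closed. The assertion follows.

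Step 4: Conclusion. The set $L\cap\mathcal S$ is finite and lies in $\mathcal M$. For any move $\phi$, the set $A_\phi:=\mathcal S\cap\phi^{-1}(L)$ is therefore a finite subset of $\mathcal M$. Choose $\phi$ for which it has the fewest elements. If $a\in A_\phi$ and $\psi$ removes $a$, then $\psi$ maps $A_{\phi\circ\psi}$ injectively into $A_\phi\setminus\{a\}$, contradicting this choice. Hence $\phi(\mathcal S)\cap L=\emptyset$.

Let $\phi_\nu\in\mathcal H$ converge uniformly to $\phi$ and equal the identity outside a compact set $K$. The compact set $\phi(\mathcal S\cap K)$ has positive distance from $L$, and $\phi_\nu=\phi$ outside $K$. So $\phi_\nu(\mathcal S)\cap L=\emptyset$ for large $\nu$. Take $\theta:=\phi_\nu^{-1}$. \BOX

We convert the flow into a function by discretizing its action. This is the broken geodesic method for generating functions of Chaperon and Sikorav \cite{chap,sik}. We give a direct proof, since the function has to belong to $\mathcal Q$.

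\begin{proposition}\label{gadget}
If no class is closed, there is a saddle problem without a solution in which $B$ is rational, $G\in\mathcal Q$, and $Q(w)=\frac12\sum_{j=1}^n\kappa_jw_j^2$ with nonzero rational $\kappa_j$.
\end{proposition}
{\bf Proof.} Apply Lemma \ref{displace} with a rational $u^0$. Let $\theta$ be obtained by following the flows of $H_1,\dots,H_m$ in turn. Let $c$ be a constant from Lemma \ref{Q}(ii) that works for all $H_j$. Fix an integer $\rho>\|u^0\|+mc+1$ and put $B:=[-\rho,\rho]^p$. Let $c'$ be a bound on $\|u-y\|$ for $u\in B$ and $y\in S(u)$.

For an integer $\nu\ge2$ put $\tau:=1/\nu$ and $N:=m\nu$. Let $\tilde H_j$ be given by Lemma \ref{Q}(ii) for this $\nu$, and put $H^k:=\tilde H_{\lceil k\tau\rceil}$. With $u_0:=u^0$, $u_N:=u$ and $w:=(\xi_1,\dots,\xi_N,u_1,\dots,u_{N-1})$, define
\[
F_\nu:=-\frac\tau2\|\xi_1\|^2+\sum_{k=1}^N\Big[\langle\xi_k,u_{k-1}-u_k\rangle+\tau H^k(u_{k-1},\xi_k)\Big]+\frac12\|u-y\|^2 .
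\]
This function has the form (\ref{F}) with
\[
Q=-\frac\tau2\|\xi_1\|^2+\sum_{k=1}^{N-1}\langle\xi_{k+1}-\xi_k,u_k\rangle,\qquad
G=\langle\xi_1,u^0\rangle-\langle\xi_N,u\rangle+\tau\sum_{k=1}^NH^k(u_{k-1},\xi_k).
\]
The form $Q$ is nondegenerate, because $\xi_1$, the differences $\xi_{k+1}-\xi_k$ and the $u_k$ are linear coordinates. Also $G\in\mathcal Q$, and $\nabla_wG$ is bounded for $u\in B$. A rational linear change of $w$ diagonalizes $Q$ and preserves these properties. It remains to show that $F_\nu$ has no M-stationary point for some $\nu$.

Suppose that it has one for every $\nu$. With the gradients of $H^k$ evaluated at $(u_{k-1},\xi_k)$, the stationarity conditions are
\begin{align}
&u_1=u^0-\tau\xi_1+\tau\nabla_\xi H^1,\label{e1}\\
&u_k=u_{k-1}+\tau\nabla_\xi H^k,\qquad\xi_k=\xi_{k-1}-\tau\nabla_uH^k,\qquad k=2,\dots,N,\label{e2}\\
&\xi_N\in u_N-y+\N_B(u_N),\qquad y\in S(u_N).\label{e3}
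\end{align}
Summation gives $\|u_N-u^0+\tau\xi_1\|\le mc$ and $\|\xi_N-\xi_1\|\le mc$. If the $i$th coordinate of $u_N$ equals $\rho$, then the $i$th coordinate of $\xi_N$ is at least $-c'$ by (\ref{e3}). It follows that $\rho\le\|u^0\|+mc+\tau(c'+mc)$, which is false for large $\nu$. The value $-\rho$ is excluded in the same way. So $u_N$ is an interior point of $B$, and (\ref{e3}) yields $(u_N,\xi_N)\in\mathcal S$ and $\|\xi_N\|\le c'$.

Put $\xi_0:=\xi_1$. The points $(u_k,\xi_k)$ are now bounded independently of $\nu$, and consecutive ones differ by $O(\tau)$. Interpolate them linearly at the times $k\tau$. By the Arzel\`a--Ascoli theorem, a subsequence of these curves converges uniformly on $[0,m]$. Since $\nabla\tilde H_j\to\nabla H_j$ uniformly on bounded sets, (\ref{e2}) shows that the limit solves (\ref{ham}) for $H_j$ on $[j-1,j]$. The limit starts in $L$ and ends in $\mathcal S$. This contradicts $\theta(L)\cap\mathcal S=\emptyset$. \BOX

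For the converse we use the fixed point theorem of Maxwell \cite{max} in the following form. If $Y$ is a convex polytope and $T$ is a continuous map from $Y$ to the space of unordered $k$-tuples of points of $Y$, then some $z\in Y$ is an entry of $T(z)$. The distance between two tuples is the minimum, over all matchings of their entries, of the largest distance between matched entries.

\begin{thm}\label{saddle}
For a disjunctive set $\Gamma$ the following are equivalent.
\begin{itemize}
\item[{\rm(a)}] $\Gamma$ is continuable.
\item[{\rm(b)}] Some class of branches is closed.
\item[{\rm(c)}] Every saddle problem (\ref{F}) has a solution.
\end{itemize}
If $\Gamma$ has an exact piece, there is a closed class of degree one.
\end{thm}
{\bf Proof.} (a)$\Rightarrow$(b). Let $\mathcal B$ be the nonempty set of branches $(\Delta,P)$ with $P(u)\in S'(u)$ for some $u\in\Delta$. For such a branch, the set of these $u$ is closed in $\Delta$ by outer semicontinuity. It is open by inner semicontinuity, since distinct branches have distinct values. So it is all of $\Delta$, and $P(\bar u)\in S'(\bar u)$ for every $\bar u$ in a wall of $\Delta$. Approach $\bar u$ from the adjacent chamber $\Delta'$. Inner semicontinuity gives $(\Delta',P')\in\mathcal B$ with $P'(\bar u)=P(\bar u)$, and this is the continuation of $(\Delta,P)$. Hence $\mathcal B$ is a union of closed classes. For $S'=P_C$ there is only one such branch over each chamber, which proves the last assertion.

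(b)$\Rightarrow$(a). Take a closed class of degree $k$. For $u$ in a chamber, let $\mathbf P(u)$ be the unordered $k$-tuple of values of its branches. By continuation, $\mathbf P$ extends continuously to the walls. It is $1$-Lipschitz along each segment that joins points of chambers and avoids the cells of dimension at most $p-2$. The pairs of endpoints of such segments are dense in $\R^p\times\R^p$. So $\mathbf P$ is $1$-Lipschitz on the union of the chambers and extends to a $1$-Lipschitz map on $\R^p$. Its entries lie in $S(u)$, since $S$ has a closed graph. Let $S'(u)$ be the set of these entries.

(b)$\Rightarrow$(c). Write $Q(w)=\frac12w^TMw$ with $M$ symmetric and nonsingular. Let $T(w,u)$ be the $k$-tuple of the points
\[
\big(-M^{-1}\nabla_wG(w,u),\ P_B(y-\nabla_uG(w,u))\big),
\]
where $y$ runs through $\mathbf P(u)$. Maxwell's theorem applies on $Y=[-\varrho,\varrho]^n\times B$ for large $\varrho$. It gives $(w,u)$ and $y\in S(u)$ with $Mw+\nabla_wG=0$ and $0\in\nabla_uG+u-y+\N_B(u)$. This is M-stationarity.

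(c)$\Rightarrow$(b) follows from Proposition \ref{gadget}. \BOX

For rational $\Gamma$, condition (b) can be decided by a finite computation. The following example shows that set-valued selections are really needed.

\begin{example}\label{majority}\rm
Let $a_1=(1,0)$, $a_2=(0,1)$, $a_3=(-1,-1)$ and $Y_j:=\{y\in\R^2:\langle a_j,y\rangle\le0\}$. Let $\Gamma$ be the set of points that belong to at least two of the $Y_j$. It consists of three pointed sectors that meet only at the origin.

Since $a_1+a_2+a_3=0$, the set $\Gamma$ coincides with $Y_j$ near each nonzero boundary point of $Y_j$. So $a_j\in\N_\Gamma(y)$ on the whole boundary of $Y_j$, and $P_{Y_j}(u)\in S(u)$ whenever $u\notin Y_j$. Every $u$ lies in at least one $Y_j$. Delete one copy of $u$ from the triple $(P_{Y_1}(u),P_{Y_2}(u),P_{Y_3}(u))$. The remaining unordered pair depends continuously on $u$. Its entries lie in $S(u)$, because a second copy of $u$ occurs only if $u\in\Gamma$. Hence $\Gamma$ is continuable.

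On the other hand $\widehat\N_\Gamma(0)=\{0\}$, so every limiting normal of $\Gamma$ lies on one of the rays $\R_+a_j$. An exact piece would have no vertex and no two opposite nonzero normals. It would therefore contain a half-plane, which $\Gamma$ does not. Thus $\Gamma$ has no exact piece.
\end{example}

\section{The complexity dichotomy}

Fix a rational disjunctive set $\Gamma$.

\begin{defn}[The search problems]
In the problem $\MS(\Gamma)$ one is given a box $X\subseteq\R^d$, a quadratic function $q$ and affine mappings $\Phi_1,\dots,\Phi_l$, all rational. The task is to compute a rational M-stationary point of (\ref{P}). The restriction of $\MS(\Gamma)$ to a fixed $l\ge1$ is denoted by $\MS_l(\Gamma)$.
\end{defn}

By (\ref{graph}), an answer can be checked in polynomial time. Call $(x,\zeta,y,\eta)$ an {\em $\varepsilon$-solution} if
\[
\zeta\in\N_X(x),\quad\eta_i\in\N_\Gamma(y_i)\ \ \forall i,\quad
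\|\Phi(x)-y-\eta\|\le\varepsilon,\quad\|\nabla q(x)+\nabla\Phi^T\eta+\zeta\|\le\varepsilon .
\]
The first lemma is a standard rounding argument. It includes the case $l=0$ of KKT points on a box.

\begin{lemma}\label{round}
There is a polynomial $\pi$, depending only on $\Gamma$, with the following property. If the data have size at most $s$ and $\varepsilon\le2^{-\pi(s)}$, an M-stationary point can be computed in polynomial time from a rational $\varepsilon$-solution. If the data also include an affine function $z$ and the $\varepsilon$-solution satisfies $z(x)\le\varepsilon$, the computed point can be required to satisfy $z(x)\le0$.
\end{lemma}
{\bf Proof.} The graphs of $\N_X$ and $\N_\Gamma$ are unions of convex polyhedra of size polynomial in $s$. Select polyhedra containing the given pairs $(x,\zeta)$ and $(y_i,\eta_i)$. Over their product, minimize the maximum of $z(x)^+$ and the absolute values of the components of the two residuals. This is a linear program of size polynomial in $s$. Its value is a nonnegative rational number of polynomial size \cite[Chapter 10]{sch} and is at most $\varepsilon$. For a suitable $\pi$ it is therefore zero. \BOX

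We next prove the upper bounds. Step 2 applies the path following method of Eaves and Scarf \cite{es} to a closed class.

\begin{proposition}\label{upper}
The problem $\MS(\Gamma)$ is in PLS. If there is a closed class, then $\MS(\Gamma)$ is in PPADS and each $\MS_l(\Gamma)$ is in PPAD. If there is a closed class of degree one, then $\MS(\Gamma)$ is in PPAD.
\end{proposition}
{\bf Proof.} Step 1: Descent. Let $\varphi(x):=q(x)+\frac12\sum_id_\Gamma(\Phi_i(x))^2$. Compute $\lambda\ge1$ that bounds both the Lipschitz constant of $\varphi$ on $X$ and the norm of the Hessian in $x$ of the objective of (\ref{P}). Given a rational $x\in X$, choose points $y_i\in\Gamma$ nearest to $\Phi_i(x)$ by a fixed rule, and put
\[
\eta:=\Phi(x)-y,\qquad r:=\nabla q(x)+\nabla\Phi^T\eta,\qquad x':=P_X(x-r/\lambda).
\]
The usual estimate for a projected gradient step, with $y$ held fixed, gives $\varphi(x')\le\varphi(x)-\frac\lambda2\|x'-x\|^2$.

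Take a rational grid in $X$ such that rounding to the grid moves a point by at most $\gamma^2/2$. Define the neighbor of a grid point $x$ to be the rounding of $x'$. If the neighbor does not have a smaller value of $\varphi$, then $\|x'-x\|\le\gamma$. In that case $(x',\lambda(x-x')-r,y,\eta)$ is a $c\gamma$-solution, where $c$ has polynomial size. So Lemma \ref{round} applies for some $\gamma$ of polynomial size, and $\MS(\Gamma)$ is in PLS.

Step 2: Path following. Fix a closed class of degree $k$. The hyperplanes bounding $X$ cut $\R^d$ into $3^d$ closed regions, on each of which $P_X$ is affine. A {\em pattern} consists of one such region $X_0$ and of branches $(\Delta_i,P_i)$, $i=1,\dots,l$, of the class. Its domain is
\[
Z:=X_0\times\overline\Delta_1\times\dots\times\overline\Delta_l\times\R_+\subseteq\R^{n+1},\qquad n:=d+pl .
\]
Let $e\in\R^p$ be a rational vector parallel to no hyperplane of $\mathcal A$. Put $e'':=(e,\dots,e)$ and $e':=(\beta,\dots,\beta)\in\R^d$ with a rational $\beta>\|\nabla\Phi\|\|e''\|$. For $(v,u,t)\in Z$ let $x:=P_X(v)$ and $y_i:=P_i(u_i)$, and define the affine map
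\[
E(v,u,t):=\big(v-x+\nabla q(x)+\nabla\Phi^T(\Phi(x)-y)-te',\ \ u-\Phi(x)-te''\big)\in\R^n .
\]
Each facet of $Z$ other than $\{t=0\}$ determines a unique adjacent pattern, obtained by changing $X_0$ or continuing one branch. The domain of that pattern lies on the other side of the facet, and the two maps $E$ agree on the facet.

If the image under $E$ of a face of some $Z$ has dimension less than $n$, it lies in a rational hyperplane of polynomial size. Hence for a sufficiently small $\varepsilon>0$ of polynomial size, $b:=(\varepsilon,\varepsilon^2,\dots,\varepsilon^n)$ lies in no such image. In each pattern, the solution set of $E=b$ is then empty or one-dimensional. In the latter case it meets the interior of $Z$, and its endpoints lie in the relative interiors of facets. Since $x$ is bounded, the equations bound first $u$ and then $v$ in terms of $t$. So each nonempty solution set is a segment, or a ray along which $t\to\infty$.

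For large $t$ the equations force $u_i=te+O(1)$, which lies in one fixed chamber $\Delta_\infty$. They also force $v=te'+\nabla\Phi^Ty+O(1)$ with $\|y\|\le t\|e''\|+O(1)$, so $x$ is the upper corner of $X$. Conversely, in every pattern with this corner and with all $\Delta_i=\Delta_\infty$, the equations can be solved for all large $t$. There are therefore exactly $k^l$ rays. In their patterns $\nabla_{(v,u)}E$ is block triangular with identity blocks on the diagonal.

Orient each solution set by the vector $\omega\in\ker\nabla E$ defined by
\[
\langle\omega,a\rangle=-\det\begin{pmatrix}\nabla E\\ a^T\end{pmatrix}\qquad\forall a\in\R^{n+1}.
\]
If $a$ is normal to a common facet of adjacent patterns, the rows of their Jacobians differ by multiples of $a^T$. So $\langle\omega,a\rangle$ is the same in both patterns, and the orientations match. On each ray the $t$-component of $\omega$ equals $-1$.

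Take the patterns as vertices and add one vertex for the infinite end of each ray. Following the oriented solution sets gives a directed graph with in- and out-degrees at most one, whose successors and predecessors can be computed in polynomial time. The $k^l$ added vertices are sources. Any sink, and any other source, is a pattern containing a solution with $t=0$. There $(x,v-x,y,u-y)$ is a $c\varepsilon$-solution with $c$ of polynomial size, and Lemma \ref{round} applies for small $\varepsilon$. This proves membership in PPADS. If $l$ is fixed or $k=1$, the number of known sources is constant, and (C2) gives membership in PPAD. \BOX

For the lower bound we need a hard problem whose difficulty is concentrated in a single choice between two quadratic programs. The use of two copies of a solution that update each other goes back to Krentel \cite{kr}. The simulation of piecewise linear terms by quadratic penalties is adapted from \cite{fghs2}.

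\begin{lemma}\label{twomode}
From an instance of Local Max-Cut one can compute in polynomial time a box $Y$, a quadratic function $f$ and an affine function $z$, all rational, with the following property. If $\varsigma\in\{-1,1\}$ and $x$ is a KKT point of $f+\varsigma z$ on $Y$ with $\varsigma z(x)\le0$, then a solution of the instance can be read off from $x$.
\end{lemma}
{\bf Proof.} Let $\Lambda:=m+\sum_{i<j}c_{ij}$ and $\gamma:=1/(60\Lambda)$. For $a,b\in[-1,1]^m$ define
\[
V(a):=\frac12\sum_ia_i-\sum_{i<j}c_{ij}|a_i-a_j|,\qquad
h_i(a,b):=2+4\sum_{j<i}c_{ij}b_j+4\sum_{j>i}c_{ij}a_j,
\]
\begin{equation}\label{phi}
\phi(a,b):=10\Lambda\sum_i(1-|a_i|)+V(a)+\sum_i\gamma^i|b_i+h_i(a,b)| .
\end{equation}
We have $|V|\le2\Lambda$, and the last sum in (\ref{phi}) is at most $2\gamma\cdot7\Lambda<1/4$.

Put $\phi_1(a,b):=\phi(a,b)$ and $\phi_{-1}(a,b):=\phi(b,a)$. Using $|\ell|=2\ell^+-\ell$, write $\phi_\varsigma=L_\varsigma+\sum_k\beta_k\ell_{\varsigma k}^+$ with affine $L_\varsigma$ and $\ell_{\varsigma k}$. Note that $|\ell_{\varsigma k}|\le7\Lambda$. Choose a rational $\mu\in(0,1/(8\Lambda)]$ of polynomial size with $\mu\sum_k|\beta_k|\le1/4$, and put $K:=\max_k|\beta_k|/\mu$. With new variables $t_{\varsigma k}\in[0,8\Lambda]$, define
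\[
\hat\phi_\varsigma:=L_\varsigma+\sum_k\beta_kt_{\varsigma k},\qquad
\Theta:=\frac K2\sum_{\varsigma,k}\Big[(t_{\varsigma k}-\ell_{\varsigma k})^2-((-\ell_{\varsigma k})^+)^2\Big],
\]
\[
f:=\Theta+\tfrac12(\hat\phi_1+\hat\phi_{-1}),\qquad z:=\tfrac12(\hat\phi_1-\hat\phi_{-1}).
\]
Here $z$ is affine and $f\in\mathcal Q$. By Lemma \ref{Q}(i) it suffices to prove the property for this $f$. By symmetry let $\varsigma=1$. So $(a,b,t)$ is a KKT point of $\Theta+\hat\phi_1$ with $\hat\phi_1\le\hat\phi_{-1}$.

Stationarity in $t$ gives $t_{1k}=(\ell_{1k}-\beta_k/K)^+$ and $t_{-1,k}=\ell_{-1,k}^+$. Thus $|\hat\phi_1-\phi_1|\le1/4$ and $\hat\phi_{-1}=\phi_{-1}$, whence
\begin{equation}\label{compare}
\phi(a,b)\le\phi(b,a)+1/4 .
\end{equation}
The gradient of $\Theta$ in $(a,b)$ is
\[
\sum_{\varsigma,k}K(\ell_{\varsigma k}^+-t_{\varsigma k})\nabla\ell_{\varsigma k}=\sum_k\vartheta_k\beta_k\nabla\ell_{1k},
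\]
where $\vartheta_k\in[0,1]$, with $\vartheta_k=1$ if $\ell_{1k}\ge\mu$ and $\vartheta_k=0$ if $\ell_{1k}\le-\mu$. In other words, the gradient of $\Theta+\hat\phi_1$ in $(a,b)$ is obtained by differentiating (\ref{phi}) term by term. Each $|\ell|$ contributes $\alpha\nabla\ell$ for some $\alpha\in[-1,1]$, and $\alpha=\operatorname{sign}\ell$ when $|\ell|\ge\mu$.

The second and third terms of (\ref{phi}) contribute at most $2\Lambda$ in absolute value to the derivative in $a_i$. So the KKT conditions force $a_i=\pm1$ or $|a_i|<\mu$. Let $\hat a\in\{-1,0,1\}^m$ be the nearest integer vector to $a$.

We claim that $b_i=-\operatorname{sign}h_i(\hat a,b)\in\{-1,1\}$ for all $i$. Assume this for all smaller indices. Then $h_i(\hat a,b)$ is an integer congruent to $2$ modulo $4$, and it differs from $h_i(a,b)$ by at most $4\Lambda\mu\le1/2$. Hence $b_i+h_i(a,b)$ has the sign of $h_i(\hat a,b)$ and absolute value at least $1/2$. The derivative in $b_i$ is thus $\gamma^i\operatorname{sign}h_i(\hat a,b)$, up to an error of at most $4\Lambda\gamma^{i+1}<\gamma^i$. The claim follows from the KKT conditions.

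Now (\ref{compare}) gives
\[
10\Lambda\sum_i(1-|a_i|)+V(a)\le V(b)+1/2 .
\]
If some $|a_i|<\mu$, the left side would be at least $3\Lambda$, which is impossible. So $a=\hat a\in\{-1,1\}^m$ and $V(a)\le V(b)+1/2$.

On $\{-1,1\}^m$ we have $V(a)=\frac12\sum_ia_i+\sum_{i<j}c_{ij}(a_ia_j-1)$. Pass from $a$ to $b$ by replacing the coordinates in increasing order. At step $i$ the coefficient of the $i$th variable is $h_i(a,b)/4$. So each actual change lowers $V$ by at least $1$, and there can be no change. Hence $b=a$ and $a_ih_i(a,a)<0$ for all $i$. By integrality, $a_i\sum_jc_{ij}a_j\le0$ for all $i$. \BOX

We can now prove the main result.

\begin{thm}\label{main}
Let $\Gamma$ be a rational disjunctive set.
\begin{itemize}
\item[{\rm(i)}] If $\Gamma$ is not continuable, then $\MS(\Gamma)$ and every $\MS_l(\Gamma)$ are PLS-complete.
\item[{\rm(ii)}] If $\Gamma$ is continuable, then every $\MS_l(\Gamma)$ is CLS-complete, and $\MS(\Gamma)$ is CLS-hard and belongs to $\mathrm{PLS}\cap\mathrm{PPADS}$.
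\item[{\rm(iii)}] If $\Gamma$ has an exact piece, then $\MS(\Gamma)$ is CLS-complete.
\end{itemize}
\end{thm}
{\bf Proof.} All membership statements follow from Theorem \ref{saddle}, Proposition \ref{upper} and (C1). For constant $\Phi_i$, an M-stationary point of (\ref{P}) gives a KKT point of $q$ on $X$. So all the problems are CLS-hard by (C1). Adding constant mappings also reduces $\MS_1(\Gamma)$ to $\MS_l(\Gamma)$. It remains to show that $\MS_1(\Gamma)$ is PLS-hard when $\Gamma$ is not continuable.

By Theorem \ref{saddle} no class is closed. Take $F$, $G$, $B$ and $\kappa_1,\dots,\kappa_n$ from Proposition \ref{gadget}. Write $G_j:=\partial G/\partial w_j$ and fix an integer $M$ with $|G_j|<M|\kappa_j|$ on $\R^n\times B$ for all $j$. These objects depend only on $\Gamma$. Put $J:=\{j:\kappa_j<0\}$.

Given an instance of Local Max-Cut, compute $Y,f,z$ by Lemma \ref{twomode}. We use one copy of this problem for each $j\in J$ and relax its sign $\varsigma$ to a variable $s_j\in[-1,1]$. The function $F$ will prevent the $s_j$ from all being fractional. The variables are
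\[
x^j\in Y,\ \ s_j\in[-1,1]\quad(j\in J),\qquad w_j\in[-M,M]\quad(j\notin J),\qquad u\in B .
\]
For $j\in J$ let $w_j$ denote the affine function
\[
w_j:=\frac{s_j}\delta-\frac{z(x^j)}{\delta^2},
\]
where $\delta\in(0,1)$ is rational and will be chosen below. Put $\Phi_1:=u$ and
\[
q:=\sum_{j\in J}\frac{|\kappa_j|}{\delta^3}\Big[f(x^j)+s_jz(x^j)-\frac\delta2s_j^2\Big]+\frac12\sum_{j\notin J}\kappa_jw_j^2+G(w,u).
\]
Since $q\in\mathcal Q$, Lemma \ref{Q}(i) turns these data into an instance of $\MS_1(\Gamma)$. Each solution of that instance gives an M-stationary point of (\ref{P}) for the present $q$. Consider such a point. For $j\in J$, differentiation gives
\begin{align}
\frac{\partial q}{\partial s_j}&=\frac{|\kappa_j|}{\delta^3}\big(z(x^j)-\delta s_j\big)+\frac{G_j}\delta=\frac1\delta(\kappa_jw_j+G_j),\label{ds}\\
\nabla_{x^j}q&=\frac{|\kappa_j|}{\delta^3}\Big[\nabla f(x^j)+\Big(s_j-\frac{\delta G_j}{|\kappa_j|}\Big)\nabla z\Big].\label{dx}
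\end{align}
For $j\notin J$, the choice of $M$ excludes $w_j=\pm M$, so $\kappa_jw_j+G_j=0$. The stationarity conditions in $u$ and $y$ are those of $F$. If $|s_j|<1$ for all $j\in J$, then (\ref{ds}) shows that $(w,u,y)$ is M-stationary for $F$. This is impossible.

Hence $s_j=\varsigma\in\{-1,1\}$ for some $j\in J$, and $\varsigma\,\partial q/\partial s_j\le0$. By (\ref{ds}),
\[
\varsigma z(x^j)\le\delta+\delta^2M .
\]
By (\ref{dx}), $x^j$ satisfies the KKT conditions of $f+\varsigma z$ on $Y$ with an error of at most $\delta M\|\nabla z\|$. Since $Y,f,z$ do not depend on $\delta$, we can choose $\delta$ of polynomial size so small that Lemma \ref{round} applies with $l=0$. It produces a KKT point $x$ of $f+\varsigma z$ with $\varsigma z(x)\le0$. By Lemma \ref{twomode} this solves the given instance, and (C3) completes the proof. \BOX

\begin{remark}\rm
The constraint mappings of (\ref{P}) are affine. So RCPLD, the piecewise RCPLD and the error bound property of \cite{xy} hold at every feasible point, and the hardness in (i) is not caused by the failure of a constraint qualification.

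PPAD is closed under polynomial time Turing reductions \cite{bj}. Suppose that $\mathrm{PLS}\not\subseteq\mathrm{PPAD}$, and consider polynomial time algorithms with access to a solver that returns some KKT point of any box-constrained quadratic program. By Theorem \ref{main}, such an algorithm for $\MS_l(\Gamma)$ exists if and only if $\Gamma$ is continuable.
\end{remark}

\section{Applications to ortho-disjunctive sets}

Suppose now that each $C_r$ is a product of closed intervals, which may be unbounded or single points. The dimension $p$ and the number $R$ are arbitrary. The phenomenon of Example \ref{majority} cannot occur in this class.

\begin{thm}\label{ortho}
An ortho-disjunctive set $\Gamma$ is continuable if and only if it has an exact piece. Consequently, for rational ortho-disjunctive $\Gamma$, the problem $\MS(\Gamma)$ is CLS-complete if $\Gamma$ has an exact piece and PLS-complete otherwise.
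\end{thm}
{\bf Proof.} By Theorems \ref{saddle} and \ref{main}, it suffices to derive an exact piece from a closed class. Define $\Sigma$ by the grid of hyperplanes $\{u_i=c\}$, where $c$ is zero or a finite endpoint of one of the intervals. By (\ref{cones}), each $K_\sigma$ is a product of cones in $\R$. Each coordinate of $P_\sigma$ is either {\em free}, that is, equal to $u_i$, or {\em fixed} at a grid value. So the same grid can serve as $\mathcal A$. Continuation across a wall in $\{u_i=c\}$ can change only the $i$th coordinate of a branch.

Step 1: The class has degree one. Consider the four chambers around a cell $\tau$ of dimension $p-2$, contained in $\{u_i=c_i,\ u_j=c_j\}$. Suppose that two distinct branches $P,P'$ of the class over one of these chambers agree on $\tau$. They can differ only in the coordinates $i$ and $j$. Where they differ, one is free and the other is fixed at $c_i$, respectively $c_j$. By Lemma \ref{unique} they differ in both coordinates.

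Suppose that $P$ is free in both. Take $\bar u\in\tau$, $y:=P(\bar u)$, and a vector $v$ in the $(i,j)$-plane pointing into the chamber. For small $t>0$ we have $P(\bar u+tv)=y+tv\in\Gamma$ and $P'(\bar u+tv)=y$. But $\langle\bar u+tv-y,v\rangle=t\|v\|^2>0$, which contradicts (\ref{regular}) for $P'$. The same argument applies with $P$ and $P'$ exchanged. So each of them is free in exactly one of the two coordinates.

The continuations of $P$ and $P'$ across a wall adjacent to $\tau$ are again distinct and agree on $\tau$. Each of them is therefore free in exactly one of the two coordinates as well. Since only one coordinate can change, the affine maps $P$ and $P'$ do not change at all, and this persists all the way around $\tau$.

Now continue any branch $P$ of the class once around $\tau$, and call the result $P'$. It agrees with $P$ on $\tau$. If $P'\ne P$, the preceding paragraph shows that $P$ is unchanged at all four walls, a contradiction. So $P'=P$. In a grid, every closed chain of adjacent chambers can be reduced to a trivial one by cancelling backtracks and passing across such four-cycles. Hence the class has one branch over each chamber.

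Step 2: The exact piece. The branches combine into a continuous map $P$ with $P(u)\in S(u)$ for all $u$. Its $i$th coordinate changes its formula only across walls $\{u_i=c\}$, so it is a function $\pi_i$ of $u_i$ alone. On each grid interval $\pi_i$ is the identity or a constant. On a maximal nontrivial interval of constancy, the value of $\pi_i$ equals each finite endpoint, so such an interval is unbounded. Therefore $\pi_i$ is the projection onto a closed interval $I_i$. Then $P=P_C$ for $C:=I_1\times\dots\times I_p$, and $C$ is an exact piece. \BOX

An exact piece is convex and contains every point $y$ such that $S(u)=\{y\}$ for some $u$. This makes the criterion easy to apply.

\subsection{MPECs and MPVCs}

For $\Omega_E$, neither $(1,-1)$ nor $(-1,1)$ is a limiting normal at the origin. So $S(1,-1)=\{(1,0)\}$ and $S(-1,1)=\{(0,1)\}$. The midpoint of $(1,0)$ and $(0,1)$ is not in $\Omega_E$.

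For $\Omega_V$ we have
\[
\N_{\Omega_V}(0,0)=(\{0\}\times\R)\cup(\R_+\times\{0\}),\qquad\N_{\Omega_V}(-1,0)=\{0\}\times\R_- .
\]
So $S(1,-1)=\{(1,0)\}$ and $S(-1,1)=\{(-1,1)\}$. The segment between these two points contains $(1/2,1/4)\notin\Omega_V$.

Neither set has an exact piece. Both fall under Theorem \ref{main}(i), so PLS-completeness holds already with a single disjunctive constraint.

\subsection{MPSCs and cardinality constraints}

Let $\Gamma$ be a finite union of affine subspaces, none contained in another, and let $C$ be one of them. A dense set of points of $C$ lies in no other piece. At those points $\widehat\N_\Gamma=\N_C$, so $C$ is an exact piece. Hence $\MS(\Gamma)$ is CLS-complete for $\Omega_S$, and for the set of vectors in $\R^p$ with at most $s$ nonzero entries.

Putting sign restrictions into the latter set changes the answer. Let $\Gamma$ be the set of nonnegative vectors with at most $s$ nonzero entries, where $1\le s<p$. By (\ref{cones}), every regular normal, and hence every limiting normal, is nonpositive or has at most $p-s$ nonzero entries. Let $u$ have $s$ entries equal to $1$ and the others equal to $-1$. If $y$ is a projection of $u$ onto a piece and $y\ne u^+$, then $u-y$ has a positive entry and more than $p-s$ nonzero entries. Thus $S(u)=\{u^+\}$. The average of all these vectors $u^+$ has no zero entry. So there is no exact piece, and $\MS_1(\Gamma)$ is PLS-complete.

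\section{Conclusions}

One property of the limiting normal cone, continuability, decides whether M-stationarity obeys the saddle point theorem. For rational sets and a fixed number of constraints, it also decides whether the penalized quadratic problem is CLS-complete or PLS-complete. For ortho-disjunctive sets, the CLS case is exactly the one in which a single convex subproblem suffices. In general it is larger, as Example \ref{majority} shows.

Two questions are left open. If $\Gamma$ is continuable but has no exact piece and $l$ is part of the input, we have only placed $\MS(\Gamma)$ between CLS and $\mathrm{PLS}\cap\mathrm{PPADS}$, because the path following argument then may start from exponentially many rays. Also, our reduction needs a nonconvex $q$, and we do not give a classification for convex objectives.

\begin{thebibliography}{99}
\small

\bibitem{acp} L. Adam, M. \v{C}ervinka and M. Pi\v{s}t\v{e}k, Normally admissible stratifications and calculation of normal cones to a finite union of polyhedral sets, Set-Valued Var. Anal. 24 (2016), 207--229.

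\bibitem{ahss} R. Andreani, G. Haeser, M.L. Schuverdt and P.J.S. Silva, A relaxed constant positive linear dependence constraint qualification and applications, Math. Program. 135 (2012), 255--273.

\bibitem{barron} A.R. Barron, Universal approximation bounds for superpositions of a sigmoidal function, IEEE Trans. Inform. Theory 39 (1993), 930--945.

\bibitem{bch} M. Benko, M. \v{C}ervinka and T. Hoheisel, Sufficient conditions for metric subregularity of constraint systems with applications to disjunctive and ortho-disjunctive programs, Set-Valued Var. Anal. 30 (2022), 143--177.

\bibitem{bg} M. Benko and H. Gfrerer, New verifiable stationarity concepts for a class of mathematical programs with disjunctive constraints, Optimization 67 (2018), 1--23.

\bibitem{bj} S.R. Buss and A.S. Johnson, Propositional proofs and reductions between NP search problems, Ann. Pure Appl. Logic 163 (2012), 1163--1182.

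\bibitem{chap} M. Chaperon, Une id\'ee du type ``g\'eod\'esiques bris\'ees'' pour les syst\`emes hamiltoniens, C. R. Acad. Sci. Paris S\'er. I 298 (1984), 293--296.

\bibitem{es} B.C. Eaves and H. Scarf, The solution of systems of piecewise linear equations, Math. Oper. Res. 1 (1976), 1--27.

\bibitem{fghs1} J. Fearnley, P.W. Goldberg, A. Hollender and R. Savani, The complexity of gradient descent: CLS $=$ PPAD $\cap$ PLS, J. ACM 70 (2023), no. 1.

\bibitem{fghs2} J. Fearnley, P.W. Goldberg, A. Hollender and R. Savani, The complexity of computing KKT solutions of quadratic programs, Proc. STOC 2024; arXiv:2311.13738.

\bibitem{fko} M.L. Flegel, C. Kanzow and J.V. Outrata, Optimality conditions for disjunctive programs with application to mathematical programs with equilibrium constraints, Set-Valued Anal. 15 (2007), 139--162.

\bibitem{g14} H. Gfrerer, Optimality conditions for disjunctive programs based on generalized differentiation with application to mathematical programs with equilibrium constraints, SIAM J. Optim. 24 (2014), 898--931.

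\bibitem{gh} P.W. Goldberg and A. Hollender, The Hairy Ball problem is PPAD-complete, J. Comput. System Sci. 122 (2021), 34--62; arXiv:1902.07657.

\bibitem{ghj} M. G\"o\"os, A. Hollender, S. Jain, G. Maystre, W. Pires, R. Robere and R. Tao, Separations in proof complexity and TFNP, J. ACM 71 (2024), no. 4.

\bibitem{jrs} H.Th. Jongen, J.-J. R\"uckmann and V. Shikhman, MPCC: critical point theory, SIAM J. Optim. 20 (2009), 473--484.

\bibitem{ks} C. Kanzow and A. Schwartz, The price of inexactness: convergence properties of relaxation methods for mathematical programs with complementarity constraints revisited, Math. Oper. Res. 40 (2015), 253--275.

\bibitem{kpp} A. Kontogiannis, I. Panageas and V. Pollatos, The computational complexity of avoiding strict saddle points in constrained optimization, arXiv:2604.02285.

\bibitem{kr} M.W. Krentel, On finding and verifying locally optimal solutions, SIAM J. Comput. 19 (1990), 742--749.

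\bibitem{max} C.N. Maxwell, Fixed points of symmetric product mappings, Proc. Amer. Math. Soc. 8 (1957), 808--815.

\bibitem{m20} P. Mehlitz, On the linear independence constraint qualification in disjunctive programming, Optimization 69 (2020), 2241--2277.

\bibitem{rw} R.T. Rockafellar and R.J-B. Wets, Variational Analysis, Springer, Berlin, 1998.

\bibitem{sy} A.A. Sch\"affer and M. Yannakakis, Simple local search problems that are hard to solve, SIAM J. Comput. 20 (1991), 56--87.

\bibitem{sch} A. Schrijver, Theory of Linear and Integer Programming, Wiley, Chichester, 1986.

\bibitem{s20} V. Shikhman, Topological approach to mathematical programs with switching constraints, arXiv:2012.02438.

\bibitem{s24} V. Shikhman, Stationarity in nonsmooth optimization between geometrical motivation and topological relevance, arXiv:2409.04222.

\bibitem{sik} J.-C. Sikorav, Probl\`emes d'intersections et de points fixes en g\'eom\'etrie hamiltonienne, Comment. Math. Helv. 62 (1987), 62--73.

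\bibitem{ts} L. Tian and A.M.-C. So, Testing approximate stationarity concepts for piecewise affine functions, arXiv:2501.03224.

\bibitem{xiy} Z. Xiao and J.J. Ye, Optimality conditions and constraint qualifications for cardinality constrained optimization problems, arXiv:2209.08428.

\bibitem{xy} M. Xu and J.J. Ye, Relaxed constant positive linear dependence constraint qualification for disjunctive systems, arXiv:2204.09869.

\end{thebibliography}

\end{document}
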